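# A COMPACTNESS-FREE PROOF OF SOLUTION EXISTENCE FOR STRONGLY PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Duc, Muu and Quy proved that a strongly pseudomonotone equilibrium problem on a nonempty closed convex subset of a Hilbert space has a unique solution, provided the bifunction is upper semicontinuous in its first variable, and convex and lower semicontinuous in its second. We give a short, self-contained proof from convexity, the parallelogram law and completeness. It uses no fixed point, minimax or KKM theorem and no compactness, and it needs upper semicontinuity only along segments. We also give short proofs of their three convergence theorems.

**Key words:** *strongly pseudomonotone bifunction, equilibrium problem, solution existence, elementary proof.*

**Mathematics Subject Classification:** *47J20, 65K10, 90C33.*

## 1 Introduction

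Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:C\times C\to\mathbb R$ satisfy $f(x,x)=0$ for all $x\in C$. The associated equilibrium problem [3] is

$$\text{Find } x^*\in C:\quad f(x^*,y)\ge 0\quad\forall y\in C. \tag{EP}$$

Duc, Muu and Quy [5, Proposition 3.2] showed that, under the usual convexity and semicontinuity assumptions, strong pseudomonotonicity makes (EP) uniquely solvable even when $C$ is unbounded (see also [15]). The analysis of all three of their algorithms rests on this theorem. Their proof has two cases. For bounded $C$ it invokes Ky Fan's inequality [6], which is equivalent to Brouwer's theorem. For unbounded $C$ it verifies a coercivity condition by means of $\epsilon$-subgradients and invokes an existence theorem of Bianchi and Pini [2]. Recent work on related problems also proceeds through coercivity, a KKM lemma and weak compactness [4].

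The most elementary earlier route that we know is the KKM principle for convex sets of Granas and Lassonde [8, 9] (see also [1]), which avoids Brouwer's theorem. There one proves by induction that finitely many of the sets have a common point, by minimizing the maximum of their distance functions over a compact polytope. A separate intersection theorem for bounded closed convex sets then handles the whole family.

Our purpose is to show that for strongly pseudomonotone problems these intermediate results can be bypassed too. We work throughout with the functions

$$x\mapsto f(a,x)+\beta\|x-a\|^2,\qquad a\in C,$$

where $\beta$ is the modulus of strong pseudomonotonicity. Convexity shows that the maximum of finitely many of them has a nonpositive infimum. The quadratic term makes suitable approximate minimizers a Cauchy sequence, and its limit solves (EP). No finite subproblem has to be solved exactly. Hence the distance functions, the compactness of polytopes, the weak topology and the distinction between bounded and unbounded $C$ all disappear.

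The proof adapts several known ideas. The induction in Step 1, which moves towards a point satisfying all constraints but one, comes from the Granas–Lassonde argument. Step 2 follows the classical proof of the projection theorem, and the use of completeness in place of weak compactness is also the viewpoint of [9]. Step 3 is Minty's device [14]. Functions of the above form appear in the merit function of Nesterov and Scrimali [16] for strongly monotone variational inequalities. Our contribution is to run the first two arguments on the same functions, which allows the induction to be only approximate.

Section 2 lists the assumptions, and Section 3 contains the whole existence proof. Section 4 reproves the convergence theorems of [5]. For the two that assume a Lipschitz-type condition, it also removes the restriction $L_2<\beta$ when the stepsizes are small enough.

## 2 Preliminaries

Topological terms refer to the norm unless stated otherwise. The convex hull of a set $A$ is denoted by $\operatorname{co}A$.

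**Definition 2.1.** The bifunction $f$ is *$\beta$-strongly pseudomonotone* on $C$, where $\beta>0$, if

$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\beta\|x-y\|^2\qquad\forall x,y\in C.$$

We use two assumptions.

**(H1)** $\limsup_{t\downarrow0}f((1-t)x+ty,\,y)\le f(x,y)$ for all $x,y\in C$.

**(H2)** $f(x,\cdot)$ is convex and lower semicontinuous on $C$ for every $x\in C$.

Assumption (H2) is (A2a) of [5]. Assumption (A1) of [5] is upper semicontinuity of $f(\cdot,y)$. It implies (H1), whether it is read in the weak or in the norm topology.

In Sections 4.1 and 4.2 only, we also need Mastroeni's Lipschitz-type condition [13]: for some $L_1,L_2>0$,

$$f(x,z)-f(x,y)\le f(y,z)+L_1\|x-y\|^2+L_2\|y-z\|^2\qquad\forall x,y,z\in C. \tag{2.1}$$

## 3 Solution Existence

The following statement contains [5, Proposition 3.2].

**Theorem 3.1.** *If $f$ is $\beta$-strongly pseudomonotone on $C$ and satisfies (H1) and (H2), then (EP) has exactly one solution.*

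*Proof.* For $a,x\in C$ and nonempty finite $A\subseteq C$, put

$$g_a(x):=f(a,x)+\beta\|x-a\|^2,\qquad g_A(x):=\max_{a\in A}g_a(x).$$

These functions are convex and lower semicontinuous on $C$.

*Step 1: $\inf_{\operatorname{co}A}g_A\le0$ for every $A$.*

Otherwise, take a counterexample $A$ with the fewest elements, and let $\mu>0$ be the infimum. Since $g_a(a)=0$, the set $A$ is not a singleton. By minimality, for each $b\in A$ there is $z_b\in\operatorname{co}(A\setminus\{b\})$ with $g_{A\setminus\{b\}}(z_b)\le\mu/2$. Fix $t\in(0,1)$ such that $t\,g_b(z_b)<\mu$ for all $b\in A$.

Let $x\in\operatorname{co}A$. By convexity, $0=f(x,x)\le f(x,b)$ for some $b\in A$, and strong pseudomonotonicity gives $g_b(x)\le0$. The point $u:=(1-t)x+tz_b\in\operatorname{co}A$ therefore satisfies $g_b(u)<\mu\le g_A(u)$. Hence

$$\mu\le g_{A\setminus\{b\}}(u)\le(1-t)g_A(x)+t\mu/2 .$$

Taking the infimum over $x\in\operatorname{co}A$ yields $\mu\le(1-t/2)\mu$, a contradiction.

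*Step 2: there is $x^*\in C$ with $g_a(x^*)\le0$ for all $a\in C$.*

Each $g_a$ is bounded below. Indeed, $f(a,\cdot)\ge-1$ within some distance $\delta>0$ of $a$ by lower semicontinuity, so $f(a,x)\ge-1-\|x-a\|/\delta$ on $C$ by convexity. Together with Step 1, this shows that

$$m(A):=\inf_C g_A\qquad\text{and}\qquad m:=\sup_A m(A)$$

are finite and nonpositive. For $\varepsilon>0$, consider the nonempty closed sets

$$S(A,\varepsilon):=\{x\in C: g_A(x)\le m+\varepsilon\}.$$

Any two of them meet, since $S(A,\varepsilon)\cap S(A',\varepsilon')\supseteq S(A\cup A',\min\{\varepsilon,\varepsilon'\})$. For $u,v\in S(A,\varepsilon)$, convexity and the parallelogram law give

$$m(A)\le g_A\Big(\frac{u+v}2\Big)\le m+\varepsilon-\frac\beta4\|u-v\|^2. \tag{3.1}$$

Choosing $m(A)$ close to $m$ and $\varepsilon$ small, we thus find among these sets one, $S_n$, of diameter at most $1/n$. Pick $x_n\in S_n$. As $S_n$ meets $S_k$, we have $\|x_n-x_k\|\le1/n+1/k$, so $x_n$ converges to some $x^*\in C$. Every $S(A,\varepsilon)$ is closed and contains a point within $1/n$ of $x_n$ for each $n$, so it contains $x^*$. Thus $g_a(x^*)\le m\le0$ for all $a\in C$.

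*Step 3: $x^*$ is the unique solution.*

Let $y\in C$, $t\in(0,1)$ and $y_t:=(1-t)x^*+ty$. Step 2 gives $f(y_t,x^*)\le0$, whence

$$0=f(y_t,y_t)\le(1-t)f(y_t,x^*)+tf(y_t,y)\le tf(y_t,y).$$

So $f(y_t,y)\ge0$, and (H1) yields $f(x^*,y)\ge0$. If $\bar x$ is any solution, then $f(x^*,\bar x)\ge0$ implies $0\le f(\bar x,x^*)\le-\beta\|\bar x-x^*\|^2$, so $\bar x=x^*$. $\square$

The theorem applies directly to variational inequalities and gives [5, Corollary 3.3].

**Corollary 3.2.** *Let $F:C\to\mathcal H$ be hemicontinuous, that is, weakly continuous on segments. Suppose that for some $\beta>0$ and all $x,y\in C$,*

$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge\beta\|y-x\|^2 .$$

*Then exactly one $x^*\in C$ satisfies $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in C$.*

*Proof.* The bifunction $f(x,y):=\langle F(x),y-x\rangle$ is $\beta$-strongly pseudomonotone and satisfies (H2). For $y_t:=(1-t)x+ty$ we have $f(y_t,y)=(1-t)\langle F(y_t),y-x\rangle\to f(x,y)$ as $t\downarrow0$, so (H1) holds. $\square$

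**Remark 3.3.** Theorem 3.1 and its proof remain valid for a nonempty closed convex subset of any Hadamard (complete CAT(0)) space. One reads $(1-t)x+ty$ as the corresponding point of the geodesic from $x$ to $y$, and $\operatorname{co}A$ as the smallest convex set containing $A$. The convexity of $g_a$ and inequality (3.1) then follow from the CAT(0) inequality

$$d^2((1-t)x+ty,a)\le(1-t)d^2(x,a)+t\,d^2(y,a)-t(1-t)d^2(x,y).$$

Avoiding compactness in Step 1 matters here, since a finite subset of a Hadamard space can have a noncompact closed convex hull [7].

## 4 Algorithms and Convergence Rates

In this section $f$ satisfies the hypotheses of Theorem 3.1, and $x^*$ is the solution of (EP). For $x\in C$ and $\rho>0$, assumption (H2) ensures that the proximal point

$$s_\rho(x):=\operatorname*{argmin}_{y\in C}\Big\{\rho f(x,y)+\tfrac12\|y-x\|^2\Big\}$$

exists and is unique.

### 4.1 Linear Convergence with a Constant Stepsize

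We follow [5, Proposition 4.2], with one change. Condition (2.1) is applied at a point between the new iterate and $x^*$, instead of at $x^*$.

**Proposition 4.1.** *If (2.1) holds and $0<\rho\le1/(2L_1)$, then for every $x\in C$,*

$$\big[1+2\rho(\beta-2\rho L_1L_2)\big]\,\|s_\rho(x)-x^*\|^2\le\|x-x^*\|^2. \tag{4.1}$$

*Proof.* Write $s:=s_\rho(x)$, and let $z\in C$. Comparing the objective values at $s$ and $s+\tau(z-s)$, using convexity and letting $\tau\downarrow0$, we get

$$\langle x-s,z-s\rangle\le\rho\,[f(x,z)-f(x,s)].$$

Take $t:=2\rho L_1\in(0,1]$ and $z:=s+t(x^*-s)$. Since $f(x^*,s)\ge0$, we have $f(s,z)\le tf(s,x^*)\le-t\beta\|s-x^*\|^2$. Hence (2.1) gives

$$t\langle x-s,x^*-s\rangle\le\rho L_1\|x-s\|^2-\rho t(\beta-tL_2)\|s-x^*\|^2 .$$

Multiply by $2/t$ and substitute $2\langle x-s,x^*-s\rangle=\|x-s\|^2+\|s-x^*\|^2-\|x-x^*\|^2$. The terms $\|x-s\|^2$ cancel, leaving (4.1). $\square$

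**Theorem 4.2.** *Assume (2.1), $0<\rho\le1/(2L_1)$ and $2\rho L_1L_2<\beta$. Let $x^0\in C$ and $x^{k+1}:=s_\rho(x^k)$, and put $\alpha:=[1+2\rho(\beta-2\rho L_1L_2)]^{-1/2}\in(0,1)$. Then for all $k\ge0$,*

$$\|x^{k+1}-x^*\|\le\alpha\|x^k-x^*\|\le\frac{\alpha^{k+1}}{1-\alpha}\|x^1-x^0\| .$$

*Proof.* The first inequality is (4.1). For the second, iterate the first and use $\|x^0-x^*\|\le\|x^1-x^0\|+\alpha\|x^0-x^*\|$. $\square$

If $L_2<\beta$, the condition $2\rho L_1L_2<\beta$ follows from $\rho\le 1/(2L_1)$, and $\alpha\le[1+2\rho(\beta-L_2)]^{-1/2}$. So [5, Theorem 4.4] is a special case. Linear convergence without such a relation between the constants was obtained in [12] for variational inequalities, and in [10] under a stronger Lipschitz-type condition than (2.1).

### 4.2 Stepsizes Independent of the Lipschitz Constants

**Theorem 4.3.** *Assume (2.1), and let $\rho_k>0$ satisfy $\rho_k\to0$ and $\sum_k\rho_k=\infty$. Let $x^0\in C$ and $x^{k+1}:=s_{\rho_k}(x^k)$. For each $\gamma\in(0,\beta)$ there is $k_0$ such that*

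$$\|x^{k+1}-x^*\|\le\|x^{k_0}-x^*\|\prod_{i=k_0}^k(1+2\gamma\rho_i)^{-1/2}\qquad\forall k\ge k_0 .$$

*The product tends to $0$, so $x^k\to x^*$.*

*Proof.* Choose $k_0$ so that $2\rho_kL_1\le1$ and $2\rho_kL_1L_2\le\beta-\gamma$ for $k\ge k_0$, and iterate (4.1). Finally, $\prod_{i=k_0}^k(1+2\gamma\rho_i)\ge2\gamma\sum_{i=k_0}^k\rho_i\to\infty$. $\square$

When $L_2<\beta$, the choice $\gamma=\beta-L_2$ gives [5, Theorem 4.6].

### 4.3 Convergence without the Lipschitz-Type Condition

The third algorithm of [5] starts from a point of $C$. Given $x^k$ and $\rho_k>0$, it selects $w^k\in\mathcal H$ with

$$\langle w^k,y-x^k\rangle\le f(x^k,y)+\rho_k\qquad\forall y\in C, \tag{4.2}$$

and sets $x^{k+1}:=P_C(x^k-\rho_kw^k)$, where $P_C$ is the metric projection onto $C$.

**Theorem 4.4.** *If $x^{k+1}=x^k$, in particular if $w^k=0$, then $f(x^k,y)\ge-\rho_k$ for all $y\in C$. For every $k$, the numbers $d_k:=\|x^k-x^*\|^2$ satisfy*

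$$d_{k+1}\le(1-2\beta\rho_k)d_k+\rho_k^2(2+\|w^k\|^2). \tag{4.3}$$

*If $\rho_k\to0$, $\sum_k\rho_k=\infty$ and $\{w^k\}$ is bounded, then $x^k\to x^*$.*

*Proof.* If $x^{k+1}=x^k$, the characterization of the projection gives $\langle w^k,y-x^k\rangle\ge0$ on $C$, and (4.2) gives the first claim. Since $P_C$ is nonexpansive,

$$d_{k+1}\le d_k+2\rho_k\langle w^k,x^*-x^k\rangle+\rho_k^2\|w^k\|^2 .$$

By (4.2) and strong pseudomonotonicity, the inner product is at most $\rho_k-\beta d_k$. This proves (4.3).

For the last claim, fix $\varepsilon>0$. For large $k$ we have $2\beta\rho_k<1$ and $\rho_k(2+\|w^k\|^2)\le2\beta\varepsilon$, so

$$d_{k+1}-\varepsilon\le(1-2\beta\rho_k)(d_k-\varepsilon).$$

Iterating and using $\sum_k\rho_k=\infty$, we obtain $\limsup_k d_k\le\varepsilon$. $\square$

This contains [5, Theorem 4.9], where $\sum_k\rho_k^2<\infty$ is assumed. The derivation of (4.3) is the one in [5], and the final step is a standard argument for such recursions (see [17]). Nonsummable diminishing stepsizes are treated for variational inequalities in [11].

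## 5 Conclusion

Under (H1) and (H2), unique solvability of a strongly pseudomonotone equilibrium problem follows from one induction, one Cauchy sequence and Minty's device. The proof calls on no other existence theorem and uses no compactness, even in finite dimension. The three convergence theorems of [5] then follow by short direct estimates.
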